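# Contextual Assortment Inference and Functional Estimation beyond the Local Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding which decision-support tools to offer requires inference on the optimal assortment at a given context. Kernel methods use the decisions recorded near that context, and their theory asks for more such decisions than there are tools. We replace this requirement by one on the total sample size $N$.

Our main result concerns polynomial functionals of an $s$-Hölder conditional mean on $[0,1]^d$, with values in a normed space of any finite dimension. Under a stability condition that does not involve contexts, such a functional can be estimated at a point as though its influence function were observed. The overhead in sample size is polynomial in the degree and in the logarithm of the bandwidth.

We derive two minimax theorems. The first concerns the multinomial logit model with $n$ items, bounded Hölder log-preferences, and uniformly random assortments of any given size. Once $N\gtrsim n\,\mathrm{polylog}\,N$, we determine the minimax rate for the utility gaps that define the optimal assortment. For known Lipschitz utilities, we also give finite-sample simultaneous confidence bands. The second theorem concerns $\gamma$-smooth functionals of a $p$-dimensional regression function with bounded noise covariance. For all $p$ and $N$, the worst-case pointwise minimax rate is $\min\{1,N^{-\beta}+(p/N)^{\gamma\beta}\}$, where $\beta=s/(2s+d)$. Throughout, the context density is bounded above and below, and the smoothness and boundedness constants are known.

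**Keywords:** optimal assortment, decision model, nonparametric statistics, functional estimation, minimax rate

## 1 Introduction

A healthcare organization may have many decision aids available and only a modest usage record for each. It would like to know which aids belong in a clinician's toolbox for a given kind of case. The paper *Nonparametric, Contextual Preference Estimation and Assortment Optimization* (Anonymous, n.d.; hereafter NCPE) formalizes this question. Clinicians choose among offered items by a multinomial logit (MNL) model whose preferences vary smoothly with a $d$-dimensional context. With $n$ items and $N$ decisions, the estimation theorem of NCPE assumes $n\log N\lesssim N^{4/(4+d)}$. Its inferential theorem requires $N$ to grow faster than $n^{3(4+d)/2}$.

The first condition looks unavoidable. Up to logarithms, $N^{4/(4+d)}$ is the number of decisions within an optimal bandwidth of the target context. If $n$ is larger and assortments are small, most items never appear in that window. The same obstacle arises whenever a high-dimensional parameter varies with a covariate. A narrow window has too few observations to estimate the parameter, while a wide window has too much bias.

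The question about the toolbox, however, depends on only one nonlinear functional of the preferences. We show that for such functionals, the dimension need only be compared with the *total* sample size. We expand a local smoother into increments between successive bandwidths and substitute this expansion into the functional. We then discard products of increments whose combined resolution is too fine. Wide windows supply the nonlinear corrections, and narrow windows supply the resolution.

### 1.1 Recent Literature

Our model and inferential target come from NCPE, which extends the non-contextual framework of Shen et al. (2023). Han et al. (2025) obtain nearly minimax guarantees for offline assortment learning by comparing each item with the no-selection option. We use the same comparison. Zhang et al. (2026) treat contexts through a linear model.

Without contexts, the estimation of smooth functionals goes back to Ibragimov et al. (1987) and Nemirovski (2000). For $\gamma$-smooth functionals in dimension $p$, the minimax rate is $\min\{1,N^{-1/2}+(p/N)^{\gamma/2}\}$ (Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023). Koltchinskii and Li evaluate Taylor terms on independent batches, a device we adopt. Chang and Kuchibhotla (2026) use expansions of logarithmic order to allow nearly linear dimension. Running such a method inside a window replaces $N$ by the local sample size. Kennedy et al. (2024) localize higher-order corrections for a particular functional, the conditional treatment effect.

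Our truncation rule is the sparse-grid rule of Smolyak (1963). Related truncations appear in higher-order influence functions (Robins et al., 2008) and multi-index Monte Carlo (Haji-Ali et al., 2016). Product structure also underlies the nearly one-dimensional rates for covariance functions in Cai and Yuan (2010). Our contribution is a general theorem on applying this rule across bandwidths, together with the minimax rates that follow.

The lower bounds adapt the bump functionals of Nemirovski (2000) and the moment matching of Lepski et al. (1999).

### 1.2 Contributions

**Debiasing across bandwidths.** Theorem 3.2 converts a context-free stability bound for a polynomial functional into a linear expansion at a point. The leading term is an ordinary scalar smoother of the influence function. The dimension enters only through the context-free bound.

**Utility gap estimation and inference.** Consider bounded $s$-Hölder log-preferences and uniformly random assortments of size $K$. Suppose $N\gtrsim n(\log N)^{10+5d/s}$. For every nonnegative vector $a$, the minimax rate for the weighted preference $\sum_i a_iu_i(x)$ is

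$$
\|a\|_q\,(n/N)^{\beta}+\|a\|_1\,(K/N)^{\beta},\qquad \beta=\frac{s}{2s+d},\quad q=\frac{2s+d}{s+d}.
$$

Every utility gap has this form, up to a known constant. For equal weights and bounded $K$, the relative error is $N^{-\beta}$, the rate for a single regression function. With one more logarithm in the sample size, and known Lipschitz utilities, we obtain simultaneous bands for the optimal assortment.

**The minimax rate for smooth contextual functionals.** Theorem 3.7 treats $\gamma$-smooth functionals of a Hölder regression function with bounded noise covariance. The worst-case rate is the context-free rate raised to the power $2s/(2s+d)$, with no logarithmic loss. For $\gamma>1$, the scalar rate is attainable for all such functionals exactly when $p\lesssim N^{1-1/\gamma}$. This is the same threshold as without contexts.

### 1.3 Organization

Section 2 gives the model and assumptions. Section 3 presents the debiasing theorem and the minimax rates. Section 4 constructs bands and tests. All proofs are in the Supplementary Materials.

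## 2 Preliminaries

Let $\Omega=[0,1]^d$, with maximum norm $|\cdot|$. Fix $s>0$, and let $s_0$ be the largest integer strictly below $s$. For a function $g$ from $\Omega$ to a normed space, $\|g\|_{C^s}$ is the maximum of two quantities: the largest sup norm of a partial derivative of order at most $s_0$, and the largest $(s-s_0)$-Hölder constant of a partial derivative of order $s_0$.

The exponents $\beta$ and $q$ are as in Section 1.2. Constants $c,C>0$ depend only on $s$, $d$, and the constants $H,c_f,C_f$ below. In Theorem 3.7 they may also depend on $\gamma$. We take $n\ge2$ and $N\ge3$.

### 2.1 Decision Model

We observe $N$ independent copies $(X_t,S_t,Y_t)$ of a context, an offered assortment $S\subseteq[n]$, and a decision in $S_+=S\cup\{0\}$. Here $0$ denotes no selection. Write $u_i(x)=e^{\theta_i(x)}$ and normalize $\theta_0\equiv0$. Then

$$
\mathbb P(Y=i\mid X=x,S)=\frac{u_i(x)}{\sum_{j\in S_+}u_j(x)},\qquad i\in S_+ .
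$$

### 2.2 Utility and Optimal Assortment

Item $i$ has utility $r_i(x)>0$, and no selection has utility zero. The expected utility of $S$ is

$$
R(S;x)=\frac{\sum_{j\in S}r_j(x)u_j(x)}{\sum_{j\in S_+}u_j(x)}.
$$

Let $\mathcal S^*(x)$ be its smallest maximizer, and let $\kappa^*(x)=|\mathcal S^*(x)|$.

We have $R(S;x)\ge\tau$ exactly when $\sum_{j\in S}(r_j(x)-\tau)u_j(x)\ge\tau$. The optimal utility is therefore the root of the strictly decreasing function $\tau\mapsto\sum_j(r_j(x)-\tau)_+u_j(x)-\tau$. The set $\mathcal S^*(x)$ consists of the items whose utility exceeds this root (Talluri and van Ryzin, 2004).

### 2.3 Inference on Optimal Assortment

For $a\in[0,\infty)^n$, put $F_a(x)=\sum_ja_ju_j(x)$. Define the utility gap of item $i$ by

$$
\Delta_i(x)=F_{a^{(i)}(x)}(x)-r_i(x),\qquad a^{(i)}_j(x)=(r_j(x)-r_i(x))_+ .
$$

By Section 2.2,

$$
i\in\mathcal S^*(x)\iff\Delta_i(x)<0. \tag{2.1}
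$$

Inference on the assortment thus reduces to estimating $F_a(x)$ for known $a$.

### 2.4 Assumptions

**Assumption 1** (Design). The assortment is independent of the context and has a known law $\nu$. Every item is offered with positive probability.

Define

$$
\pi_0=\mathbb E\frac1{1+|S|},\qquad \pi_i=\mathbb E\frac{\mathbb 1(i\in S)}{1+|S|},\qquad \pi_{ij}=\mathbb E\frac{\mathbb 1(i,j\in S)}{1+|S|},\qquad g_{ij}=\frac{\pi_{ij}}{\pi_i\pi_j}.
$$

The effective number of items is $n_\nu=\max_{i\in[n]}1/\pi_i$. The effective assortment size is $K_\nu=\max\{1,\max_{i\ne j}g_{ij}\}$. Always $n\le n_\nu$, $g_{ij}\le n_\nu$, and $K_\nu\le n_\nu$.

We call $\nu$ a *uniform design* in two cases.

- It is uniform on sets of size $K\ge1$. Then $\pi_0=1/(K+1)$, $\pi_i=K\pi_0/n$, and $\pi_{ij}=K(K-1)\pi_0/(n(n-1))$ for $i\neq j$.
- It is uniform on all subsets, the independent-draw version of the design in NCPE. Then $\pi_0\le2/(n+1)$, $\pi_i=(1-\pi_0)/n$, and $\pi_{ij}\ge1/(4n+4)$. In this case we set $K=n$.

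In both cases,

$$
n_\nu\asymp n,\qquad K_\nu\asymp K,\qquad \pi_i=1/n_\nu,\qquad \pi_0\le6/K_\nu. \tag{2.2}
$$

**Assumption 2** (Context Space). The context has a density on $\Omega$ with values in $[c_f,C_f]$, where $c_f>0$. The density need not be smooth.

**Assumption 3** (Preference Values). The preferences lie in $\Theta=\{\theta:\max_{i\in[n]}\|\theta_i\|_{C^s}\le H\}$.

**Assumption 4** (Utilities). The functions $r_i:\Omega\to(0,1]$ are known and $H$-Lipschitz. This assumption is used only in Section 4.

## 3 Estimation

### 3.1 Debiasing across Bandwidths

We begin in a general regression model. Let $\mathbb B$ be a finite-dimensional real normed space. Let $(X_t,Z_t)\in\Omega\times\mathbb B$, for $t\le N$, be independent and identically distributed. Suppose that Assumption 2 holds and that

$$
\mu(\cdot)=\mathbb E[Z\mid X=\cdot\,]\ \text{ satisfies }\ \|\mu\|_{C^s}\le H,\qquad \operatorname{Cov}(Z\mid X)\preceq\Gamma \tag{3.1}
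$$

for a fixed covariance $\Gamma$.

Fix $x\in\Omega$. Let $T:\mathbb B^k\to\mathbb R$ be affine in each argument, and set $\Phi(y)=T(y,\dots,y)$. Every polynomial of degree at most $k$ has such a representation. Our target is $\Phi(\mu(x))$.

Without contexts, evaluating $T$ at $k$ independent sample means gives an unbiased estimator. The following condition says that this estimator behaves well once each mean uses $m$ observations.

**Definition 3.1.** Let $m\ge1$. The form $T$ is *$(A,\sigma,m)$-stable at $y$* if, for all $v_1,\dots,v_k$ in the unit ball and all $m'\ge m$,

$$
|T(y+v_1,\dots,y+v_k)|\le A,\qquad \operatorname{Var}T(y+v_1+\xi_1,\dots,y+v_k+\xi_k)\le\frac{\sigma^2}{m'},
$$

where the $\xi_b$ are independent $\mathcal N(0,\Gamma/m')$ vectors.

Split the sample into $k$ batches of size $\lfloor N/k\rfloor$. Given a bandwidth $h$ and an integer $J\ge0$, put $h_j=2^{J-j}h$ for $0\le j\le J$. Let $\widehat\mu_{b,j}$ be the local polynomial estimate of $\mu(x)$ from batch $b$ at bandwidth $h_j$, as defined in Section E. For a formal variable $z$, set

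$$
\widehat\mu_b(z)=\widehat\mu_{b,0}+\sum_{j=1}^Jz^j(\widehat\mu_{b,j}-\widehat\mu_{b,j-1}).
$$

Write $[P(z)]_{\le J}$ for the sum of the coefficients of $z^0,\dots,z^J$ in a polynomial $P$. With batch indices taken modulo $k$, our estimator is

$$
\widehat\Phi=\frac1k\sum_{l=0}^{k-1}\Big[T\big(\widehat\mu_{1+l}(z),\dots,\widehat\mu_{k+l}(z)\big)\Big]_{\le J}. \tag{3.2}
$$

Finally, let $\bar\mu_h=k^{-1}\sum_b\widehat\mu_{b,J}$. This is a linear smoother with bandwidth $h$.

**Theorem 3.2.** There is a constant $C_1\ge1$ with the following property. Suppose Assumption 2 and (3.1) hold, and $T$ is $(A,\sigma,m)$-stable at $\mu(x)$. Let $\varepsilon,h\in(0,1]$ and $B=k^2\log^2(e/h)/\varepsilon$. Assume

$$
C_1Bh^s\le1,\qquad N\ge m\,(2^sC_1B)^{2+d/s}. \tag{3.3}
$$

Take $J$ to be the largest integer with $C_1B(2^Jh)^s\le1$. Then

$$
\widehat\Phi-\Phi(\mu(x))=D\Phi(\mu(x))\big[\bar\mu_h-\mu(x)\big]+\mathrm{Rem},
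$$

where, with probability at least $1-CB\exp(-cNh^d/k)$ over the contexts,

$$
\mathbb E[\mathrm{Rem}^2\mid X_1,\dots,X_N]^{1/2}\le\varepsilon\Big(Ah^s+\frac{\sigma}{\sqrt{Nh^d}}\Big).
$$

Condition (3.3) compares $m$ with $N$. The local sample size $Nh^d$ may be polynomially smaller than $m$, and $\bar\mu_h$ need not be consistent in norm.

The proof, in Section A, treats $z$ as a complex number. On the circle $|z|=2^{-d/2}$, the noise in $\widehat\mu_b(z)$ is essentially that of the widest window. On the circle $|z|=2^s$, its mean still stays close to $\mu(x)$. Cauchy's inequality on the first circle bounds the variance of the retained coefficients. On the second, it bounds the bias from the discarded ones.

### 3.2 Utility Gap Estimation

We return to the decision model. Put $M=e^{2H}$ and $\eta=1/(4M^2)$. Let $Z=(Z_i',Z_i'')_{i\in[n]}$, where

$$
Z_i'=\frac{\mathbb 1(Y=i)}{2M\pi_i},\qquad Z_i''=\frac{\mathbb 1(i\in S,\,Y=0)}{2M\pi_i}.
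$$

The conditional means satisfy $\mu_i'(x)/\mu_i''(x)=u_i(x)$. We represent this ratio by a geometric series. With $k=\lceil\eta^{-1}\log N\rceil$, define

$$
T_a(y_1,\dots,y_k)=\sum_{i=1}^na_i\,y'_{1,i}\sum_{l=1}^k\prod_{b=2}^l(1-y''_{b,i}). \tag{3.4}
$$

Items with small weights can tolerate more variance, so they receive narrower bandwidths.

---

**Algorithm 1** Estimation of $F_a(x)$, for $a\neq0$

1. Set $h_+=(n_\nu/N)^{1/(2s+d)}$ and $h_-=(K_\nu/N)^{1/(2s+d)}$.
2. Let $h^{(i)}$ be the smallest number of the form $2^\ell h_-$, with $\ell\in\{0,1,\dots\}$, that is at least $h_+(a_i/\|a\|_q)^{1/(s+d)}$.
3. Group the items by $h^{(i)}$. For each group, compute (3.2) for the form (3.4) restricted to that group. Use the group's bandwidth, and choose $J$ as in Theorem 3.2 with $\varepsilon=1/\log N$.
4. **Output** the sum $\widehat F_a(x)$ of the group estimates.

---

For $a=0$, set $\widehat F_a=0$. Define

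$$
\rho_N(a)=\|a\|_q(n_\nu/N)^\beta+\|a\|_1(K_\nu/N)^\beta .
$$

**Theorem 3.3.** Suppose Assumptions 1–3 hold and $N\ge Cn_\nu(\log N)^{10+5d/s}$. For every $x\in\Omega$ and $a\in[0,\infty)^n$,

$$
\inf_{\theta\in\Theta}\mathbb P_\theta\big(|\widehat F_a(x)-F_a(x)|\le C\rho_N(a)\big)\ge\frac34 .
$$

This holds for any design satisfying Assumption 1. For uniform designs, it is sharp for each $a$ separately.

**Theorem 3.4.** Suppose Assumptions 1 and 2 hold, the design is uniform, and $N\ge n_\nu$. Fix $x\in\Omega$, $a\in[0,\infty)^n$, and $|t_0|\le H/2$. Let $\theta^0_i\equiv t_0$ for all $i\in[n]$. There is $\theta^1\in\Theta$ such that

$$
F_a(x;\theta^1)\le F_a(x;\theta^0)-c\rho_N(a),\qquad \mathrm{TV}(\mathbb P_{\theta^0},\mathbb P_{\theta^1})\le\frac14 .
$$

Hence every estimator has error at least $c\rho_N(a)/2$ with probability at least $3/8$, under one of these two parameters.

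The wide windows in our estimator cannot in general be avoided.

**Theorem 3.5.** Suppose Assumptions 1 and 2 hold, $\nu$ is uniform on singletons, and $a=(1,\dots,1)$. Let $n\to\infty$ with $Nh^d=o(n\log n)$. Let $\widetilde F$ be any estimator that ignores the decisions $Y_t$ with $|X_t-x|>h$. Then, for every fixed $\epsilon>0$,

$$
\liminf_{n\to\infty}\ \sup_{\theta\in\Theta}\mathbb P_\theta\big(|\widetilde F-F_a(x)|\ge n^{1-\epsilon}\big)\ge\frac12 .
$$

**Remark 3.6.** In the setting of Theorem 3.5, take $N=n\,\mathrm{polylog}\,n$ large enough for Theorem 3.3. Algorithm 1 then has error $O(n^{1-\beta})$. Its narrowest window contains only $n^{2\beta+o(1)}\ll n$ decisions in expectation. Theorem 3.5 says that any polynomial relative accuracy requires a window containing order $n\log n$ decisions. Taking $h=1$ shows that the logarithmic factor in Theorem 3.3 cannot be removed entirely. We do not determine its best exponent.

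See Section B for proofs of these three theorems.

### 3.3 Smooth Functionals

We now return to model (3.1) and allow functionals that are not polynomials. Let $\gamma>0$, and let $\gamma_0$ be the largest integer strictly below $\gamma$. Write $\|\psi\|_{C^\gamma}\le1$ if the Fréchet derivatives of $\psi:\mathbb B\to\mathbb R$ of orders $0,\dots,\gamma_0$ have operator norm at most one, and the last is $(\gamma-\gamma_0)$-Hölder with constant one. Put

$$
\varrho_{N,p}=\min\big\{1,\ N^{-\beta}+(p/N)^{\gamma\beta}\big\}.
$$

**Theorem 3.7.** Suppose Assumption 2 holds. Fix $x\in\Omega$, $\gamma>0$, and an integer $p\ge1$.

(a) Assume (3.1). Suppose $G\sim\mathcal N(0,\Gamma)$ satisfies $\mathbb E\|G\|^2\le p$, and $\mathbb E\lambda(G)^2\le\|\lambda\|^2$ for every linear functional $\lambda$. Suppose also that either the norm is Euclidean or $Z$ is Gaussian given $X$. For every $\psi$ with $\|\psi\|_{C^\gamma}\le1$, there is an estimator such that, uniformly over this model,

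$$
\mathbb P\big(|\widehat\psi-\psi(\mu(x))|\le C\varrho_{N,p}\big)\ge\frac34 .
$$

(b) Let $\mathbb B$ be Euclidean $\mathbb R^p$, and let $Z\mid X\sim\mathcal N(\mu(X),I_p)$. There is $\psi$ with $\|\psi\|_{C^\gamma}\le1$ such that every estimator satisfies

$$
\sup_{\|\mu\|_{C^s}\le H}\mathbb P_\mu\big(|\widehat\psi-\psi(\mu(x))|\ge c\varrho_{N,p}\big)\ge\frac13 .
$$

See Section C for a proof.

**Remark 3.8.** Substituting the local sample size into the context-free rate, and adding the smoothing bias, gives

$$
h^s+(Nh^d)^{-1/2}+\big(p/(Nh^d)\big)^{\gamma/2}.
$$

For $\gamma>1$, this expression can reach $N^{-\beta}$ only when $p\lesssim N^{2\beta(1-1/\gamma)}$. Theorem 3.7 shows that the true threshold is $p\lesssim N^{1-1/\gamma}$, whatever the values of $s$ and $d$.

## 4 Inference

### 4.1 Setup and Motivation

By (2.1), simultaneous bounds on the gaps give inner and outer bounds on $\mathcal S^*(x)$. We obtain them from Theorem 3.3 by taking medians.

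Fix $\alpha\in(0,1)$. Choose a grid $\mathcal G\subset\Omega$ of size at most $N^C$ such that every context lies within $N^{-2/\min(s,1)}$ of it. Split the data into $\Lambda=\lceil8\log(n|\mathcal G|/\alpha)\rceil$ blocks of size $N'=\lfloor N/\Lambda\rfloor$.

At a grid point $x$, let $\widehat\Delta_i(x)$ be the median over blocks of $\widehat F_{a^{(i)}(x)}(x)-r_i(x)$. At any other context, use the value at the nearest grid point. For a sufficiently large constant $C_2$, put

$$
W_i(x)=C_2\big\{\rho_{N'}(a^{(i)}(x))+N^{-1}\big\},
$$

$$
\widehat{\mathcal S}_L(x)=\{i:\widehat\Delta_i(x)<-W_i(x)\},\qquad \widehat{\mathcal S}_U(x)=\{i:\widehat\Delta_i(x)<W_i(x)\}.
$$

### 4.2 Inferential Theory

**Theorem 4.1.** Suppose Assumptions 1–4 hold and

$$
N\ge Cn_\nu\log(N/\alpha)(\log N)^{10+5d/s}.
$$

For every $\theta\in\Theta$, with probability at least $1-\alpha$, the following hold for all $x\in\Omega$:

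$$
\widehat{\mathcal S}_L(x)\subseteq\mathcal S^*(x)\subseteq\widehat{\mathcal S}_U(x),\qquad \widehat{\mathcal S}_U(x)\setminus\widehat{\mathcal S}_L(x)\subseteq\{i:|\Delta_i(x)|\le2W_i(x)\}.
$$

In particular, $[\,|\widehat{\mathcal S}_L(x)|,|\widehat{\mathcal S}_U(x)|\,]$ is a simultaneous band for $\kappa^*(x)$.

**Corollary 4.2.** Under the conditions of Theorem 4.1, let $r_i\equiv1-i/(2n)$, and let $\nu$ be uniform on sets of size $K\le\sqrt n$. Then $\kappa^*(x)\asymp\sqrt n$. With probability at least $1-\alpha$,

$$
\sup_{x\in\Omega}\frac{|\widehat{\mathcal S}_U(x)\setminus\widehat{\mathcal S}_L(x)|}{\kappa^*(x)}\lesssim\frac1{\sqrt n}+\Big(\frac{\sqrt n\,\log(N/\alpha)}{N}\Big)^\beta .
$$

With polylogarithmically many decisions per item, the relative width is therefore $O(n^{-\beta/2})$. At the same sample size, Theorem 3.4 shows that an individual preference cannot be estimated at any polynomial rate. See Section D for proofs.

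### 4.3 Testing Procedure

---

**Algorithm 2** Testing a Property of the Optimal Assortment

**Require:** Families $\mathfrak S_0(x)$ of assortments, and the hypothesis $H_0:\mathcal S^*(x)\in\mathfrak S_0(x)$ for all $x\in\Omega$.

1. Compute $\widehat{\mathcal S}_L$ and $\widehat{\mathcal S}_U$.
2. **Reject** if, at some $x$, no $S\in\mathfrak S_0(x)$ satisfies $\widehat{\mathcal S}_L(x)\subseteq S\subseteq\widehat{\mathcal S}_U(x)$.

---

Under the conditions of Theorem 4.1, this test has level $\alpha$. For the hypothesis $i\notin\mathcal S^*(x)$ at a given $x$, its power is at least $1-\alpha$ whenever $\Delta_i(x)<-2W_i(x)$.

For a converse, suppose the design is uniform and $r_i(x)/\|a^{(i)}(x)\|_1\in[e^{-H/2},e^{H/2}]$. Take $t_0$ in Theorem 3.4 to be the logarithm of this ratio, so that $\Delta_i(x)=0$ under $\theta^0$. Every level-$\alpha$ test then has power at most $\alpha+1/4$ at some parameter with $\Delta_i(x)\le-c\rho_N(a^{(i)}(x))$. In this case our separation is optimal up to a factor of order $\log^\beta(N/\alpha)$ and the discretization term $N^{-1}$.

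## 5 Conclusion

A stable functional of a high-dimensional conditional mean can be estimated at a point without a large sample near that point. For the contextual MNL model, this gives inference on the optimal assortment from nearly linearly many decisions, at sharp rates for uniform designs. For general smooth functionals, it shows that contexts leave the dimension threshold unchanged.

The bands use known smoothness constants, and we have not calibrated them for practical sample sizes. Other open questions are the best logarithmic exponent in Theorem 3.3 and the treatment of assortments that depend on context in an unknown way.

## References

Anonymous (n.d.). Nonparametric, contextual preference estimation and assortment optimization. Manuscript.

Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

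Haji-Ali, A.-L., Nobile, F. and Tempone, R. (2016). Multi-index Monte Carlo: when sparsity meets sampling. *Numerische Mathematik* 132.

Han, Y., Zhong, H., Lu, M., Blanchet, J. and Zhou, Z. (2025). Learning an optimal assortment policy under observational data. arXiv:2502.06777.

Ibragimov, I., Nemirovski, A. and Khasminskii, R. (1987). Some problems on nonparametric estimation in Gaussian white noise. *Theory of Probability and Its Applications* 31.

Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 57.

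Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics* 1738.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Shen, S., Chen, X., Fang, E. X. and Lu, J. (2023). Combinatorial inference on the optimal assortment in multinomial logit models. arXiv:2301.12254.

Smolyak, S. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* 4.

Talluri, K. and van Ryzin, G. (2004). Revenue management under a general discrete choice model of consumer behavior. *Management Science* 50.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

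Zhang, Y., Han, Y., Shan, H., Blanchet, J. and Zhou, Z. (2026). Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.

# Supplementary Materials

## A Proof of Theorem 3.2

Write $\mu=\mu(x)$. Extend $T$ to the complexification of $\mathbb B$, so that it is complex-affine in each argument. On the complexification, use the norm

$$
\|y\|=\inf\Big\{\sum_j|c_j|:\ y=\sum_jc_jv_j,\ c_j\in\mathbb C,\ v_j\in\mathbb B,\ \|v_j\|\le1\Big\},
$$

where the sums are finite. For a complex random variable $U$, write $\operatorname{sd}(U)=(\mathbb E|U-\mathbb EU|^2)^{1/2}$.

For $y=(y_1,\dots,y_k)$, abbreviate $T(\mu+y_1,\dots,\mu+y_k)$ to $T(\mu+y)$. There is a unique expansion

$$
T(\mu+y)=\sum_{I\subseteq[k]}T_I(y_I)
$$

in which $T_I$ is multilinear in $(y_b)_{b\in I}$. Here $T_\varnothing=\Phi(\mu)$ and $\sum_bT_{\{b\}}=D\Phi(\mu)$. Let

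$$
Q(y)=\sum_{|I|\ge2}T_I(y_I).
$$

### A.1 Lemma for Proof of Theorem 3.2

**Lemma A.1** (Nonlinear Remainder). Let $T$ be $(A,\sigma,m)$-stable at $\mu$, and let $0<\delta\le1/2$. Let $y_b^\circ$ be deterministic complex vectors with $k\|y_b^\circ\|\le\delta$.

(a) We have $|Q(y^\circ)|\le16A\delta^2$.

(b) Let $\zeta_1,\dots,\zeta_k$ be independent centered complex vectors, and let $G\sim\mathcal N(0,\Gamma)$. Suppose that $\mathbb E|\lambda(\zeta_b)|^2\le\omega^2\mathbb E|\lambda(G)|^2$ for every complex-linear functional $\lambda$. If $\delta^2/\omega^2\ge m$, then

$$
\operatorname{sd}Q(y^\circ+\zeta)\le16\sigma\delta\omega .
$$

*Proof.* Let $\tau\in\mathbb C$ with $|\tau|=1/\delta$, so that $\|\tau y_b^\circ\|\le1/k$. Any representation $\tau y_b^\circ=\sum_jc_jv_j$ gives the affine combination

$$
\mu+\tau y_b^\circ=\Big(1-\sum_jc_j\Big)\mu+\sum_jc_j(\mu+v_j).
$$

Its coefficients have total modulus at most $1+2\sum_j|c_j|$. Expand every argument of $T$ in this way, and note that $(1+2/k)^k<8$. Stability and the triangle inequality give

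$$
|T(\mu+\tau y^\circ)|\le8A,\qquad \operatorname{sd}T(\mu+\tau y^\circ+\xi)\le\frac{8\sigma}{\sqrt{m'}}, \tag{A.1}
$$

for any $m'\ge m$ and independent $\xi_b\sim\mathcal N(0,\Gamma/m')$.

By Cauchy's inequality, the coefficient of $\tau^l$ in $T(\mu+\tau y^\circ)$ has modulus at most $8A\delta^l$. Summing over $l\ge2$ proves (a).

For (b), take $m'=\delta^2/\omega^2$. Then $\mathbb E|\lambda(\tau\zeta_b)|^2\le\mathbb E|\lambda(\xi_b)|^2$ for all $\lambda$. Expand $T$ around $\mu+\tau y^\circ$, with multilinear parts $T_I^\tau$. Distinct parts are orthogonal when evaluated at independent centered vectors. Hence

$$
\operatorname{sd}^2T(\mu+\tau y^\circ+\tau\zeta)=\sum_{I\ne\varnothing}\mathbb E|T_I^\tau(\tau\zeta_I)|^2\le\sum_{I\ne\varnothing}\mathbb E|T_I^\tau(\xi_I)|^2=\operatorname{sd}^2T(\mu+\tau y^\circ+\xi).
$$

For the inequality, replace $\tau\zeta_b$ by an independent $\xi_b$, one index at a time. Conditionally on the other arguments, each term is a linear functional of the argument being replaced.

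By (A.1), $\operatorname{sd}T(\mu+\tau(y^\circ+\zeta))\le8\sigma\omega/\delta$ on the whole circle $|\tau|=1/\delta$. Cauchy's formula and Minkowski's inequality bound the standard deviation of its $l$th coefficient by $8\sigma\omega\delta^{l-1}$. Summing over $l\ge2$ proves (b). ∎

### A.2 Proof of the Expansion

Put $L=k\log(e/h)$, so that $B=L^2/\varepsilon$. The choice of $J$ gives

$$
2^{-s}<C_1Bh_0^s\le1. \tag{A.2}
$$

In particular, $h_0\le1$ and $k(J+1)\le2L$. Lemma E.1 therefore holds for all batches and bandwidths with probability at least $1-CB\exp(-cNh^d/k)$. Condition on contexts in this event. The generic constants below do not depend on $C_1$.

Let $y_b(z)=\widehat\mu_b(z)-\mu$. The constant and linear parts of $T(\mu+y(z))$ have degree at most $J$ in $z$. Consequently,

$$
[T(\mu+y(z))]_{\le J}=\Phi(\mu)+\sum_bT_{\{b\}}(\widehat\mu_{b,J}-\mu)+[Q(y(z))]_{\le J}.
$$

Averaging over cyclic shifts turns the middle term into $D\Phi(\mu)[\bar\mu_h-\mu]$. It suffices to bound the last term for one shift, since the same argument applies to each.

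Write $y_b(z)=y_b^\circ(z)+\zeta_b(z)$, where $y_b^\circ(z)$ is the conditional mean. By Lemma E.1, for $|z|\le2^s$,

$$
\|y_b^\circ(z)\|\le C\sum_{j=0}^J2^{sj}h_j^s=C(J+1)h_0^s .
$$

Also, $\zeta_b(z)=\sum_tw_t(z)(Z_t-\mu(X_t))$, where $t$ runs over batch $b$. For $|z|=2^{-d/2}$, the same lemma gives

$$
\Big(\sum_t|w_t(z)|^2\Big)^{1/2}\le C\sum_{j=0}^J2^{-dj/2}\sqrt{\frac{k}{Nh_j^d}}=C(J+1)\sqrt{\frac{k}{Nh_0^d}} .
$$

Applying (3.1) to the real and imaginary parts of a functional $\lambda$ yields

$$
\mathbb E|\lambda(\zeta_b(z))|^2\le\sum_t|w_t(z)|^2\,\mathbb E|\lambda(G)|^2.
$$

Thus, for a constant $C_3$ independent of $C_1$, we may use Lemma A.1 with

$$
\delta=C_3Lh_0^s,\qquad \omega=\frac{C_3L}{\sqrt{Nh_0^d}} .
$$

By (A.2), $\delta\le1/2$ when $C_1$ is large. By (A.2) and (3.3), $\delta^2/\omega^2=Nh_0^{2s+d}\ge m$.

**Bias.** Independence of the batches gives $\mathbb EQ(y(z))=Q(y^\circ(z))$. Write this polynomial as $\sum_lq_lz^l$. Lemma A.1(a) on the circle $|z|=2^s$ gives $|q_l|\le16A\delta^22^{-sl}$.

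At $z=1$ the increments telescope, so $\|y_b^\circ(1)\|\le Ch^s$. Another application of Lemma A.1(a) gives $|Q(y^\circ(1))|\le CAk^2h^{2s}$. Since $2^{-sJ}=(h/h_0)^s$,

$$
\Big|\sum_{l\le J}q_l\Big|\le|Q(y^\circ(1))|+\sum_{l>J}|q_l|\le CAk^2h^{2s}+CA\delta^22^{-sJ}\le CL^2h_0^s\cdot Ah^s .
$$

**Variance.** Apply Lemma A.1(b) on the circle $|z|=2^{-d/2}$. By Cauchy's formula and Minkowski's inequality, the coefficient of $z^l$ in $Q(y(z))$ has standard deviation at most $16\sigma\delta\omega\,2^{dl/2}$. Therefore

$$
\operatorname{sd}[Q(y(z))]_{\le J}\le C\sigma\delta\omega\,2^{dJ/2}\le CL^2h_0^s\cdot\frac{\sigma}{\sqrt{Nh^d}} .
$$

Finally, (A.2) gives $L^2h_0^s\le\varepsilon/C_1$. Choosing $C_1$ large completes the proof. ∎

## B Proofs for Utility Gap Estimation

### B.1 Preliminary Results

Give $\mathbb R^{2n}$ the norm $\|y\|=\|y\|_\infty/\eta$. Let $\Phi_a(y)=T_a(y,\dots,y)$. For $a\ge0$, define

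$$
V(a)=\sum_{i,j}a_ia_jg_{ij}\le n_\nu\|a\|_2^2+K_\nu\|a\|_1^2 .
$$

**Lemma B.1.** Under Assumptions 1 and 3, the following hold.

(a) Model (3.1) holds with $H$ replaced by a constant $C$. Every entry of $\Gamma$ joining a coordinate of item $i$ to one of item $j$ lies in $[0,g_{ij}]$.

(b) The form $T_a$ is $(\|a\|_1/\eta,\ C\sqrt{V(a)},\ 2n_\nu/\eta)$-stable at $\mu(x)$.

(c) We have $|\Phi_a(\mu(x))-F_a(x)|\le C\|a\|_1/N^2$. Moreover,

$$
D\Phi_a(\mu(x))[y]=\sum_ia_i(c_i'y_i'+c_i''y_i''),\qquad |c_i'|,|c_i''|\le C.
$$

*Proof.* (a) The function $2M\mu_i''$ is a weighted average, over sets $S\ni i$, of

$$
x\mapsto\frac{1+|S|}{\sum_{j\in S_+}u_j(x)} .
$$

Each such function is the reciprocal of an average of functions with values in $[e^{-H},e^H]$ and bounded $C^s$ norm. Together with $\mu_i'=u_i\mu_i''$, this gives $\|\mu\|_{C^s}\le C$. It also shows that all coordinates of $\mu$ lie in $[2\eta,1/2]$.

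Every choice probability given $(X,S)$ is at most $M/(1+|S|)$. Let $\mathbb E_0$ denote expectation when all preferences equal one. Then

$$
\operatorname{Cov}(Z\mid X)\preceq\mathbb E[ZZ^\top\mid X]\preceq\Gamma:=M\,\mathbb E_0[ZZ^\top].
$$

The entries of $\Gamma$ for $(Z_i'',Z_j'')$ and $(Z_i',Z_i')$ are $g_{ij}/(4M)$ and $g_{ii}/(4M)$, respectively. All other entries vanish.

(b) If $\|v\|\le1$, all coordinates of $\mu(x)+v$ lie in $[\eta,1]$. Summing the geometric series gives $|T_a|\le\|a\|_1/\eta$ at such points.

Now add noise with covariance $\Gamma/m'$, where $m'\ge2n_\nu/\eta$. The $l$th term of (3.4) has the form

$$
\sum_ia_i\prod_{b=1}^l(c_{b,i}+\xi_{b,i}),
$$

with $c_{1,i}\in[0,1]$ and $c_{b,i}\in[0,1-\eta]$ for $b\ge2$. The noises are independent across $b$. Their covariances satisfy

$$
0\le\operatorname{Cov}(\xi_{b,i},\xi_{b,j})\le g_{ij}/m'\le\eta/2.
$$

By telescoping, the covariance of the products for items $i$ and $j$ satisfies

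$$
\prod_{b\le l}\big(c_{b,i}c_{b,j}+\operatorname{Cov}(\xi_{b,i},\xi_{b,j})\big)-\prod_{b\le l}c_{b,i}c_{b,j}\le2l(1-\eta/2)^{l-2}\frac{g_{ij}}{m'} .
$$

The $l$th term thus has standard deviation at most $C\sqrt l\,(1-\eta/2)^{l/2}\sqrt{V(a)/m'}$. Summing over $l$ proves (b).

(c) We have

$$
\Phi_a(\mu(x))=\sum_ia_iu_i(x)\{1-(1-\mu_i''(x))^k\},
$$

and $(1-2\eta)^k\le N^{-2}$. Termwise differentiation gives $|c_i'|\le(2\eta)^{-1}$ and $|c_i''|\le(2\eta)^{-2}$. ∎

### B.2 Proof of Theorem 3.3

All bandwidths in Algorithm 1 lie in $[h_-,2h_+]$, and $h_-\ge N^{-1/(2s+d)}$. Hence there are at most $C\log N$ groups. For each of them, $B\le C\log^5N$ and $Nh^d\ge N^{2\beta}$.

Since $h_+^s=(n_\nu/N)^\beta$ and $1/\beta=2+d/s$, the sample size assumption implies both parts of (3.3). It also forces $N$ to exceed any prescribed constant, if its own constant is large enough. The context events of Theorem 3.2 then hold for all groups with probability at least $7/8$. Condition on such contexts.

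Put $\tilde a_i=a_i(h^{(i)})^{-d/2}$ and

$$
U=\sum_ia_i(h^{(i)})^s+\sqrt{V(\tilde a)/N}.
$$

By Theorem 3.2 and Lemma B.1(b), each group's remainder has $L^2$ norm at most $CU/\log N$. The remainders therefore contribute at most $CU$ in total.

Next consider the sum of the linear terms. By Lemmas B.1(c) and E.1, its mean is at most $C\sum_ia_i(h^{(i)})^s$ in absolute value. Let $\bar w_t(h)$ denote the weights of $\bar\mu_h$. They satisfy $\sum_t\bar w_t(h)^2\le C/(Nh^d)$. By Lemma B.1(a) and the Cauchy–Schwarz inequality, the variance is at most

$$
C\sum_{i,j}a_ia_jg_{ij}\sum_t|\bar w_t(h^{(i)})\,\bar w_t(h^{(j)})|\le CV(\tilde a)/N .
$$

Thus the linear terms also contribute at most $CU$ in $L^2$.

It remains to bound $U$. We use the identities $q=1+s/(s+d)=2-d/(s+d)$. The choice of $h^{(i)}$ gives

$$
\sum_ia_i(h^{(i)})^s\le\|a\|_1h_-^s+2^sh_+^s\sum_ia_i\Big(\frac{a_i}{\|a\|_q}\Big)^{s/(s+d)}=\|a\|_1h_-^s+2^s\|a\|_qh_+^s .
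$$

Likewise,

$$
\frac{V(\tilde a)}N\le\frac{n_\nu}{Nh_+^d}\|a\|_q^{d/(s+d)}\sum_ia_i^q+\frac{K_\nu}{Nh_-^d}\|a\|_1^2=\|a\|_q^2h_+^{2s}+\|a\|_1^2h_-^{2s}.
$$

Hence $U\le C\rho_N(a)$. The truncation error in Lemma B.1(c) is also at most $C\rho_N(a)$. Markov's inequality, with conditional failure probability $1/8$, completes the proof. ∎

### B.3 Proof of Theorem 3.4

Assume $a\ne0$. Let $\phi:\mathbb R^d\to[0,1]$ be a smooth function supported in $[-1,1]^d$, with $\phi(0)=1$. For bandwidths $h^{(i)}\in[0,1]$, set

$$
\theta_i^1(x')=t_0-c_0(h^{(i)})^s\,\phi\big((x'-x)/h^{(i)}\big),
$$

with no perturbation when $h^{(i)}=0$. For small $c_0$, this parameter lies in $\Theta$. It decreases $F_a(x)$ by at least $e^{-H}c_0\sum_ia_i(h^{(i)})^s$.

Let $D_i=\theta_i^1-\theta_i^0$ and $D_0=0$. By Taylor's theorem for the log-partition function, the Kullback–Leibler divergence given $(X,S)$ is half the variance of $D_Y(X)$ under an intermediate parameter. For any $\tau\in\mathbb R$, it is therefore at most

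$$
\frac{M}{2(1+|S|)}\sum_{i\in S_+}(D_i(X)-\tau)^2 . \tag{B.1}
$$

We make two choices of bandwidths.

First, take $h^{(i)}=h_+(a_i/\|a\|_q)^{1/(s+d)}$ and $\tau=0$. By (B.1) and (2.2), the divergence of the full sample is at most

$$
Cc_0^2N\sum_i\pi_i(h^{(i)})^{2s+d}=Cc_0^2.
$$

The decrease in $F_a(x)$ is of order $\|a\|_qh_+^s$.

Second, take $h^{(i)}=h_-$ for all $i$, and $\tau=D_1(X)$. Only the term $i=0$ remains in (B.1). The divergence is at most

$$
Cc_0^2N\pi_0h_-^{2s+d}\le6Cc_0^2.
$$

The decrease is of order $\|a\|_1h_-^s$.

Use whichever choice gives the larger decrease. For small $c_0$, Pinsker's inequality gives total variation at most $1/4$. The statement about estimators is Le Cam's two-point bound. ∎

### B.4 Proof of Theorem 3.5

It suffices to treat $\epsilon<1/2$. We use preferences that are constant in context. Let $P_i=1/(1+u_i)$ be the probability of no selection when item $i$ is offered. Every value in $[1/2,1/2+D]$ is allowed, where $D=(1+e^{-H})^{-1}-1/2>0$.

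Let $L=\lceil\epsilon'\log n\rceil$. Choose the fixed constant $\epsilon'>0$ so that $(D/(2e))^L\ge n^{-\epsilon/2}$ for large $n$. Define priors $\varpi_0$ and $\varpi_1$ by placing mass $2^{1-L}\binom Lj$ at $p_j=1/2+jD/L$, for even and odd $j\in\{0,\dots,L\}$ respectively.

An $L$th finite difference annihilates polynomials of degree below $L$. The priors therefore share all moments of order below $L$. On the other hand,

$$
\mathbb E_{\varpi_0}\frac1P-\mathbb E_{\varpi_1}\frac1P=\frac{2^{1-L}L!\,(D/L)^L}{\prod_{j=0}^Lp_j}\ge2\Big(\frac D{2e}\Big)^L\ge2n^{-\epsilon/2}.
$$

Draw the $P_i$ independently from one of these priors. The two prior means of $F_a=\sum_i(1/P_i-1)$ differ by at least $2n^{1-\epsilon/2}$. Under either prior, $F_a$ is within $n^{1-\epsilon}$ of its mean with probability tending to one, since its variance is $O(n)$.

The number of times item $i$ is offered in the window is binomial. Its mean is at most $m_n=CNh^d/n=o(\log n)$. The probability that some item is offered at least $L$ times is thus at most $n(em_n/L)^L$, which tends to zero.

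Outside that event, condition on all contexts and assortments. The likelihood of each item's decisions in the window is a polynomial of degree below $L$ in $P_i$. The two mixtures then give the available data the same law, so their total variation distance tends to zero.

For large $n$, an estimate within $n^{1-\epsilon}$ of $F_a$ identifies the prior whenever $F_a$ is within $n^{1-\epsilon}$ of its prior mean. The average probability of such an estimate is therefore at most $1/2+o(1)$. ∎

## C Proof of Theorem 3.7

### C.1 Upper Bound

Put $\delta=(p/N)^\beta$. If $\delta$ exceeds a small constant, the estimator $0$ suffices because $|\psi|\le1$. Assume from now on that $\delta$ is small.

Use half of the sample to compute a local polynomial estimate $\tilde\mu$ at bandwidth $\delta^{1/s}$. In both the Euclidean and the Gaussian case,

$$
\mathbb E\Big[\big\|\sum_tw_t(Z_t-\mu(X_t))\big\|^2\,\Big|\,X_1,\dots,X_N\Big]\le p\sum_tw_t^2 .
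$$

In the Euclidean case this follows by taking traces. In the Gaussian case, add an independent Gaussian vector to raise the covariance to $\Gamma\sum_tw_t^2$, and apply Jensen's inequality.

The local sample size is of order $N\delta^{d/s}=p\delta^{-2}$. Lemma E.1 and Markov's inequality give $\|\tilde\mu-\mu(x)\|\le C\delta\le1$ with probability at least $0.9$. If $\gamma\le1$, the estimator $\psi(\tilde\mu)$ now proves the claim.

For $\gamma>1$, condition on such a pilot and put $k=\gamma_0$. Define

$$
T(y_1,\dots,y_k)=\sum_{l=0}^k\frac1{l!}D^l\psi(\tilde\mu)[y_1-\tilde\mu,\dots,y_l-\tilde\mu].
$$

Taylor's theorem gives $|\Phi(\mu(x))-\psi(\mu(x))|\le C\delta^\gamma$. Also $\|D\Phi(\mu(x))\|\le C$.

We claim that $T$ is $(C,C,p)$-stable at $\mu(x)$. The bound on $|T|$ holds because $\|\mu(x)+v_b-\tilde\mu\|\le2$. For the variance, expand $T$ in the noises $\xi_b$. In any nonconstant term, condition on all noises but one. The conditional second moment is at most $1/m'$ times the product of the squared norms of the other arguments. Since $\mathbb E\|\xi_b\|^2\le p/m'\le1$, each term has second moment at most $4^k/m'$. The number of terms depends only on $\gamma$, which proves the claim.

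Apply Theorem 3.2 to the other half of the sample, with $\varepsilon=1$ and

$$
h^s=\max\{N^{-\beta},\delta^\gamma\}.
$$

Then $\delta^\gamma\le h^s\le\delta$, so $B\le C\log^2(e/\delta)$. Since $N/p=\delta^{-(2+d/s)}$, both parts of (3.3) hold for small $\delta$.

Moreover, $Nh^d\ge h^{-2s}\ge\delta^{-2}$. The context event therefore has probability at least $0.95$. On it, the linear term and the remainder have $L^2$ norm at most $C\{h^s+(Nh^d)^{-1/2}\}\le Ch^s$. Markov's inequality, with failure probability $0.1$, proves (a). ∎

### C.2 Lower Bound

Let $\phi$ be as in Section B.3. We treat the two terms of $\varrho_{N,p}$ separately and use the functional for the larger one.

For the term $N^{-\beta}$, take $\psi(y)=\frac12\sin y_1$ and $h=N^{-1/(2s+d)}$. Compare $\mu\equiv0$ with the function whose first coordinate is $c_0h^s\phi((\cdot-x)/h)$ and whose other coordinates vanish. The divergence is at most $Cc_0^2$, and the targets differ by order $N^{-\beta}$. Le Cam's bound gives the claim.

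For the other term, put $h=\min\{1,(p/N)^{1/(2s+d)}\}$ and $\delta=c_0h^s$. By a volume argument, the unit ball contains a $1/30$-separated set $\mathcal P$ with $|\mathcal P|\ge30^p$. For $v\in\mathcal P$, let

$$
\mu_v(x')=\delta v\,\phi((x'-x)/h).
$$

For small $c_0$, these functions satisfy $\|\mu_v\|_{C^s}\le H$. Their likelihood ratios $L_v$ with respect to $\mu\equiv0$ satisfy

$$
\mathbb E_0L_v^2=\big(\mathbb E\,e^{\|\mu_v(X)\|^2}\big)^N\le\exp(Cc_0^2Nh^{2s+d})\le e^p .
$$

For independent random signs $\chi_v$, the average of $\mathbb E_0\big(|\mathcal P|^{-1}\sum_v\chi_vL_v\big)^2$ is at most $e^p/|\mathcal P|\le1/9$. We can therefore fix signs such that

$$
\mathbb E_0\Big|\frac1{|\mathcal P|}\sum_v\chi_vL_v\Big|\le\frac13 . \tag{C.1}
$$

Let $\varphi$ be a fixed smooth function on $\mathbb R$, with $\varphi(0)=1$ and support in $[-10^{-4},10^{-4}]$. Define

$$
\psi(y)=c_1\delta^\gamma\sum_{v\in\mathcal P}\chi_v\,\varphi\big(\|y/\delta-v\|^2\big).
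$$

The summands have disjoint supports. Hence $\|D^l\psi\|\le Cc_1\delta^{\gamma-l}$ for $l\le\gamma_0+1$, with $C$ independent of $p$. Interpolating between the last two orders bounds the required Hölder constant. Thus $\|\psi\|_{C^\gamma}\le1$ for small $c_1$. Also $\psi(\mu_v(x))=c_1\delta^\gamma\chi_v$.

Given an estimator, let $\widehat\chi\in\{\pm1\}$ be its sign, with zero assigned either sign. By (C.1),

$$
\frac1{|\mathcal P|}\sum_v\mathbb P_v(\widehat\chi=\chi_v)=\frac12+\frac12\,\mathbb E_0\Big[\widehat\chi\,\frac1{|\mathcal P|}\sum_v\chi_vL_v\Big]\le\frac23 .
$$

For some $v$, the error is therefore at least $c_1\delta^\gamma$ with probability at least $1/3$. Since $\delta^\gamma\asymp\min\{1,(p/N)^{\gamma\beta}\}$, this proves (b). ∎

## D Proofs for Inferential Procedure

### D.1 Proof of Theorem 4.1

We have $n\le n_\nu\le N$, so $\Lambda\le C\log(N/\alpha)$. Each block therefore satisfies the sample size condition of Theorem 3.3.

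Fix an item and a grid point. The block estimates are independent, and each has error at most $C\rho_{N'}(a^{(i)}(x))$ with probability at least $3/4$. By Hoeffding's inequality, their median violates this bound with probability at most $e^{-\Lambda/8}$. A union bound covers all items and grid points with probability at least $1-\alpha$.

Let $x'$ be the grid point nearest to an arbitrary context $x$. Assumptions 3 and 4 give

$$
|\Delta_i(x)-\Delta_i(x')|+\|a^{(i)}(x)-a^{(i)}(x')\|_1\le Cn|x-x'|^{\min(s,1)}\le C/N .
$$

The function $\rho_{N'}$ is a norm bounded by $2\|\cdot\|_1$. Hence, on the same event,

$$
|\widehat\Delta_i(x)-\Delta_i(x)|\le W_i(x)\qquad\text{for all } i \text{ and } x.
$$

Both conclusions follow from (2.1). ∎

### D.2 Proof of Corollary 4.2

Here $a_j^{(i)}=(i-j)_+/(2n)$. Since the preferences are bounded above and below,

$$
c\,\frac{i^2}n-2\le\Delta_i(x)\le C\,\frac{i^2}n-\frac12,\qquad \Delta_{i+1}(x)-\Delta_i(x)=\frac{1+\sum_{j=1}^iu_j(x)}{2n}\ge\frac{ci}{n}. \tag{D.1}
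$$

It follows that $\kappa^*(x)\asymp\sqrt n$. Using $1/q=1-\beta$, we also have

$$
W_i(x)\le C\,\frac{i^2}n\Big\{\Big(\frac n{iN'}\Big)^\beta+\Big(\frac K{N'}\Big)^\beta\Big\}+\frac CN .
$$

With a large enough constant in the sample size condition, this is at most a small multiple of $1+i^2/n$. By (D.1), the inequality $|\Delta_i(x)|\le2W_i(x)$ then forces $i\asymp\sqrt n$.

In that range, $W_i(x)\le C(\sqrt n/N')^\beta$, and consecutive gaps differ by at least $c/\sqrt n$. At most $1+C\sqrt n(\sqrt n/N')^\beta$ items can therefore satisfy $|\Delta_i(x)|\le2W_i(x)$. Apply Theorem 4.1 and divide by $\kappa^*(x)$. ∎

## E Notes on Local Polynomial Estimation

We record standard properties of local polynomial weights (see Tsybakov, 2009, Section 1.6), with a proof for random contexts.

Consider a batch of size $N_0$, a point $x\in\Omega$, and a bandwidth $h\le1$. Let $U(v)$ list the monomials of degree at most $s_0$, with the constant first. Put $v_t=(X_t-x)/h$ and

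$$
\widehat\Sigma=\frac1{N_0h^d}\sum_{|v_t|\le1}U(v_t)U(v_t)^\top,\qquad w_t=\frac{U(0)^\top\widehat\Sigma^{-1}U(v_t)}{N_0h^d}\,\mathbb 1(|v_t|\le1).
$$

Set the weights to zero if $\widehat\Sigma$ is singular. The local polynomial estimate is $\sum_tw_tZ_t$.

**Lemma E.1.** Under Assumption 2, with probability at least $1-C\exp(-cN_0h^d)$,

$$
\sum_tw_t^2\le\frac C{N_0h^d},\qquad \Big\|\sum_tw_tg(X_t)-g(x)\Big\|\le C\|g\|_{C^s}h^s .
$$

The second bound holds simultaneously for all $C^s$ functions $g$ with values in a normed space.

*Proof.* The set $\{v:|v|\le1,\ x+hv\in\Omega\}$ contains a cube of side $1/2$ with a vertex at the origin. Hence $\mathbb E\widehat\Sigma\succeq cI$.

Each entry of $\widehat\Sigma$ is a sum of independent terms bounded by $(N_0h^d)^{-1}$, with total variance at most $C/(N_0h^d)$. By Bernstein's inequality, with the stated probability, $\widehat\Sigma\succeq cI/2$ and the window contains at most $CN_0h^d$ points.

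On this event, $|w_t|\le C/(N_0h^d)$ and $\sum_t|w_t|\le C$. This gives the first bound. The weights reproduce polynomials of degree at most $s_0$, because $\sum_tw_tU(v_t)=U(0)$. Subtracting the Taylor polynomial of $g$ at $x$ gives the second bound. ∎
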